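# Tracking Piecewise-Stationary Sequences: Optimal Regret at Constant Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing with a $k$-ary memoryless source that changes $m$ times in $n$ rounds costs about $\big(\frac{k-1}{2}(m+1)+m\big)\ln n$ in logarithmic loss. The known predictors that attain this rate on every sequence spend time linear in $n$ on each symbol. We propose EMBER (*Epochs with Multiscale Betting and Earned Restarts*), which removes this overhead. For every fixed alphabet and every $\varepsilon>0$, it attains the optimal leading term up to a factor $1+\varepsilon$, on every individual sequence, with constant amortized time per symbol and a constant number of memory words. The key component runs logarithmically many betting strategies in logarithmically many bits. We then extend the method to strongly convex online optimization in $d$ dimensions. It obtains the optimal $O(\log T)$ regret on every interval, and nearly optimal dynamic regret, with $O(d)$ amortized time per round and $O(d)$ words.

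## 1 Introduction

Predicting a sequence whose statistics change at unknown times is a basic problem in online learning and universal compression. Merhav (1993) determined its statistical price: $\frac12\ln n$ for each parameter of each segment, and $\ln n$ for each change. Its computational price has remained unclear.

- To attain this rate on all sequences, known methods keep an estimator for every possible time of the last change (Willems, 1996; Shamir and Merhav, 1999). Keeping only $O(\log n)$ estimators raises the regret bound to $O((m+1)\log^2 n)$ (Willems and Krom, 1997; György et al., 2012). At fixed cost per symbol, the optimal rate is known for stochastic sources with boundedly many changes that satisfy regularity conditions (Shamir and Costello, 2000).
- The same trade-off holds for strongly convex losses. Interval regret $O(\log T)$ is obtained with $T$ base learners, and $O(\log^2T)$ with $O(\log T)$ learners (Hazan and Seshadhri, 2009). Lu and Hazan (2022) single out this overhead as the main open problem in dynamic online learning. They reduce it to $O(\log\log T)$, at a polynomial cost in regret.

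We show that neither trade-off is necessary. The contributions are as follows.

- EMBER matches Merhav's bound up to a factor $1+\varepsilon$ with $O(1)$ amortized time and $O(\log n)$ bits. It is deterministic and assumes nothing about the number, size or spacing of the changes.
- For strongly convex losses, a variant has optimal interval regret within a constant factor of the time and memory of online gradient descent.
- Both results use one data structure, the *ladder*, which bets on drift at all time scales and needs only a constant number of bits per scale and coordinate.

## 2 Problem Formulation

**Prediction Protocol.** In each round $t\le n$, the learner announces a distribution $q_t$ on $[k]$, observes $y_t\in[k]$, and loses $-\ln q_t(y_t)$. The sequence is arbitrary, and $n$ is known.

**Regret Definition.** The regret $\mathrm{Reg}_m$ is the learner's total loss minus the smallest total loss of a sequence of distributions that changes at most $m$ times. The learner does not know $m$.

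**Computational Model.** We use a word RAM with $\Theta(\log n)$-bit words. Integer arithmetic, shifts, bitwise operations and locating the lowest set bit take constant time. Memory includes all workspace, and there are no lookup tables. Amortized time $c$ means that the first $t$ rounds take time $O(ct)$, after a one-time setup of $O(c\log n)$.

**Split Statistic.** Let $\mathrm{OPT}(s,t)$ be the smallest loss of a fixed distribution on the rounds $(s,t]$. The benefit of allowing a change at time $s$ is
$$Z(s,t):=\mathrm{OPT}(0,t)-\mathrm{OPT}(0,s)-\mathrm{OPT}(s,t)\ge0 .$$

## 3 The EMBER Algorithm

### 3.1 Algorithm Structure and Key Ideas

EMBER works in epochs. In each one it runs a stationary predictor, the *anchor*, and bets against it. It restarts only when its winnings cover the anchor's worst-case regret, so even an unnecessary restart is already paid for. Time is counted from the start of the current epoch.

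**The anchor.** After seeing $a_t$ ones among $t$ bits, the Krichevsky–Trofimov (KT) predictor gives the next bit probability $p_t=(a_t+\frac12)/(t+1)$ of being one. Its loss is $\mathrm{OPT}(0,t)+\rho_t$, where for $t\ge1$
$$\tfrac12\ln t-O(1)\le\rho_t\le\ln(2\sqrt t).\tag{1}$$
The upper bound is from Willems et al. (1995). The lower bound is Stirling's formula applied to the KT probability $\Gamma(a_t+\frac12)\Gamma(t-a_t+\frac12)/(\pi\,t!)$.

For $k$ symbols we use $k-1$ *nodes*. Node $f$ runs KT on the bits $\mathbf 1\{y_t=f\}$ of the rounds with $y_t\ge f$. Multiplying the probabilities of the visited nodes gives the anchor's prediction $\pi_t$. By the chain rule for entropy, $\mathrm{OPT}$ and $Z$ are the sums of their counterparts at the nodes. The anchor therefore loses at most
$$\mathrm{OPT}(0,t)+\ln\Theta,\qquad \Theta:=(2\lceil\sqrt n\rceil)^{k-1}.$$

**The bets.** A *capital* is a nonnegative supermartingale under the anchor. That is, if $W_t(y)$ denotes its value when $y_t=y$, then $\sum_y\pi_t(y)W_t(y)\le W_{t-1}$ after every history. We construct a capital that grows whenever a change would have helped.

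**Lemma 1 (Detection).** *Fix $k\ge2$ and $\varepsilon\in(0,1]$, and let $n$ be sufficiently large. There is a capital $W\ge1$ with $W_0=2$ such that, if $t\le n$ and $W_r<2\Theta$ for all $r<t$, then*
$$Z(s,t)\le\ln W_t+(1+\varepsilon)\ln n\qquad\text{for all }s\le t .$$
*Until it reaches $2\Theta$, its possible next values can be computed exactly with $O(1)$ words and $O(1)$ amortized time.*

> **Algorithm 1: EMBER, one epoch**
>
> 1. Reset the anchor and the capital.
> 2. In round $t$, predict $q_t(y)\propto\pi_t(y)W_t(y)$, observe $y_t$, and update both.
> 3. End the epoch as soon as $W_t\ge2\Theta$.

For the finitely many $n$ that Lemma 1 does not cover, EMBER predicts uniformly.

### 3.2 Multiscale Betting

A small change becomes visible only over a long window, so the bets must cover logarithmically many scales. The ladder handles them together.

Its input is a path $S_t\in\mathbb R^d$ and a clock $V_t$, both starting at zero, with
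$$\|S_t-S_{t-1}\|\le1,\qquad 0\le V_t-V_{t-1}\le1,\qquad V_t\le\bar V .$$
It has levels $j=0,\dots,J-1$, where $J\le\bar V$. Level $j$ keeps a center $c_j$, a tick counter $i_j$ and an integer exponent $h_j$, all initially zero. Its *offset* and *phase* are
$$\omega_j=(S-c_j)/2^j,\qquad \tau_j=V/4^j-i_j .$$

A *kernel* consists of polynomials $\varphi,\psi$ with rational coefficients, a power of two $Q\ge2$, and an integer $R\ge1$. We require $\varphi\ge1$ on $\mathbb R^d$, $\psi>0$ on $[0,2]$, and
$$\begin{aligned}\varphi(\omega)&\ge2Q\,\varphi(\omega')&&\text{if }\|\omega\|\ge R\text{ and }\|\omega'\|\le1,\\ Q\,\psi(\tau)&\ge2\,\psi(\tau-1)&&\text{if }\tau\in[1,2].\end{aligned}\tag{2}$$
Choose $\beta_->0$ and an integer $\beta_+$ such that $\beta_-\le\varphi(\omega)\psi(\tau)\le\beta_+$ for $\|\omega\|\le R+1$ and $\tau\in[0,2]$. Choose an integer $D$ with $\beta_+\le\beta_-(Q^D-1)$. The ladder's value $\Phi$ is given by
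$$F(S,V)=\sum_{j<J}Q^{h_j}\varphi(\omega_j)\psi(\tau_j),\qquad \Phi=F(S,V)+\beta_+\Big(4\bar V-\sum_{j<J}i_j\Big).$$

> **Algorithm 2: Ladder maintenance in round $t$**
>
> After updating $(S,V)$, inspect each level $j$ such that $2^j$ divides $t$:
>
> 1. **Exit.** If $\|\omega_j\|>R$, set $c_j$ to $S$ rounded down coordinatewise to multiples of $2^j/\lceil\sqrt d\rceil$. Then increase $h_j$ by one and call Lift($j$).
> 2. **Tick.** If $\tau_j\ge1$, increase $i_j$ by one, set $h_j\leftarrow\max(h_j-1,0)$, and call Lift($j$).
>
> Lift($j$) sets $h_l\leftarrow\max\{h_l,\ h_j-D(j-l)\}$ for all $l<j$.

Let $\Phi_t$ be the value after the maintenance of round $t$.

**Lemma 2 (Growth).** *The following hold for every input.*

*(a) At all times, $\|\omega_j\|\le R+1$ and $0\le\tau_j<2$.*

*(b) Maintenance never increases $\Phi$. Moreover, $\Phi_0\le5\beta_+\bar V$ and $\Phi_t\ge\Phi_0/3$.*

*(c) For all $s\le t$ and $j<J$, with a constant that depends only on the kernel,*
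$$\log_Q\Phi_t\ge\frac{\|S_t-S_s\|}{(R+2)2^j}-\frac{V_t-V_s}{4^j}-O(1).$$

### 3.3 Differential Storage

Since $F$ is a single polynomial, it can be evaluated without visiting the levels. However, storing each level separately would take $dJ$ words.

Instead, we code each center by its difference from the center one level below. This is the adaptive differential technique that Shi et al. (2021) use to transmit successively refined sample means. There the differences are small by concentration. Here they are small on every input, by Lemma 2(a). The lifts make the exponents compressible in the same way.

**Lemma 3 (Cost).** *Let $d=1$ or $\varphi(\omega)=1+\|\omega\|^2$. Suppose that $J$, $\log(dt)$ and $\log\Phi_t$ are at most a constant times the word length, and that the inputs are $O(1)$-word integers over a common $O(1)$-word denominator. Then the ladder uses $O(d)$ words and $O(d)$ amortized time. Evaluating $F$ or its gradient, or resetting the ladder, takes $O(d)$ time.*

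The capital of Lemma 1 combines a constant number of ladders with a constant number of experts for rare symbols. Its construction is in Appendix B.

## 4 Theoretical Analysis

**Theorem 1.** *For every $k\ge2$ and $\varepsilon\in(0,1]$ there is a constant $C$ such that, for all $n\ge2$, EMBER uses at most $C$ words and amortized time $C$. On every sequence of length at most $n$, and for all $m\ge0$ simultaneously,*
$$\mathrm{Reg}_m\le\frac{k-1}{2}(m+1)\ln n+(1+\varepsilon)\,m\ln n+C(m+1).$$

The first term pays for the parameters and the second for the change times. For fixed $k$ and $m$, Merhav (1993) shows that every predictor, whatever its complexity, has worst-case regret at least
$$(1-o(1))\Big(\frac{k-1}{2}(m+1)+m\Big)\ln n.\tag{3}$$
Thus the leading coefficient in Theorem 1 is optimal up to $\varepsilon$. The memory is also of optimal order.

**Proposition 1.** *If a binary predictor's output in round $t$ is a function of $t$ and a $B$-bit state, then $\mathrm{Reg}_0\ge n/(6\cdot4^B)$ on some sequence. Logarithmic regret therefore requires $\Omega(\log n)$ bits.*

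**Remarks.** If $n$ is unknown, run EMBER on consecutive blocks of lengths $2^{\lceil(1+\varepsilon)^i\rceil}$. Summing Theorem 1 over the blocks gives regret $(1+\varepsilon)(\frac{k+1}2+\varepsilon)\,m\ln n+O(m+\ln n)$. The price per change remains arbitrarily close to optimal.

**Table 1.** Regret and per-round overhead relative to one stationary learner. The alphabet is fixed. The last four rows give the regret on an interval $I$.

| Algorithm/Reference | Setting | Regret | Overhead |
|---|---|---|---|
| Shamir and Merhav (1999) | Log loss | Matches (3) | $O(n)$ |
| György et al. (2012) | Log loss | $O((m+1)\log n/\gamma)$ | $O(n^\gamma\log n)$ |
| Willems and Krom (1997); Veness et al. (2013) | Log loss | $O((m+1)\log^2n)$ | $O(\log n)$ |
| Shamir and Costello (2000) | Regular stochastic sources, bounded $m$ | Matches (3) | $O(1)$ |
| **Theorem 1** | Log loss | (3) up to $1+\varepsilon$ | $O(1)$ |
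| Hazan and Seshadhri (2009) | Strongly convex | $O(\log T)$ | $O(T)$ |
| Hazan and Seshadhri (2009) | Strongly convex | $O(\log^2T)$ | $O(\log T)$ |
| Lu and Hazan (2022) | Strongly convex | $O(\lvert I\rvert^\gamma\log T/\gamma)$ | $O(\log\log T/\gamma)$ |
| **Theorem 2** | Strongly convex | $O(\log T)$ | $O(1)$ |

## 5 Beyond the Logarithmic Loss

### 5.1 Strongly Convex Losses

Let $\mathcal X\subset\mathbb R^d$ be closed and convex, with $0\in\mathcal X$. In each of $T\ge2$ rounds, the learner plays $x_t\in\mathcal X$ and receives a subgradient of the loss $f_t$ at $x_t$. Each $f_t$ is $\lambda$-strongly convex, with subgradients of norm at most $G$ throughout $\mathcal X$. The learner knows $G$, $\lambda$ and $T$.

Words now have $\Theta(\log(dT))$ bits, and an integer square root counts as one operation. Subgradients and projections onto $\mathcal X$ are supplied to word precision, in units where $G=\lambda=1$.

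### 5.2 Adapting EMBER and Its Guarantee

The anchor becomes a running mean. A ladder with a quadratic kernel follows the anchor's residuals, and its gradient supplies a correction to the prediction. Appendix C gives the details.

**Theorem 2.** *There is a deterministic algorithm that uses $O(d)$ words, $O(d)$ amortized time, and one subgradient and one projection per round, with the following guarantee. For every interval $I\subseteq[T]$ and all comparators $(u_t)_{t\in I}$ in $\mathcal X$ with Euclidean path length $P_I$,*
$$\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big)\le O\!\left(\frac{G^2}{\lambda}\left[\ln T+|I|^{1/3}\Big(\frac{\lambda P_I\ln T}{G}\Big)^{2/3}\right]\right).$$
*The hidden constants are universal.*

For fixed comparators, this matches the $\Omega(G^2\lambda^{-1}\log T)$ lower bound on static regret (Abernethy et al., 2008). The second term matches the $T^{1/3}P^{2/3}$ minimax rate for dynamic regret (Baby and Wang, 2021, 2022) up to logarithmic factors.

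## 6 Discussions

Two features of the method account for the improvement.

- **Earned restarts.** Covering an interval by $\log n$ shorter ones pays a logarithmic regret on each. In EMBER, a completed epoch has nonpositive regret against every fixed comparator, so these costs do not accumulate.
- **Coarse levels.** A level needs its center only at its own resolution. The slack in (2) pays for both the rounding and the lifts.

The results have limits. The constants in Theorem 1 are large, and we make no claim of practical speed. The time bounds are amortized. The sharp coefficient for the first segment uses a known horizon. General exp-concave losses are not covered.

## 7 Related Works

**Piecewise-stationary sources.** The closest result is that of Shamir and Costello (2000), who reach (3) at fixed complexity for regular sources. Theorem 1 needs no stochastic model, no regularity and no bound on $m$. Restarting an estimator after a detected change already appears in their work and in Shamir and Merhav (1999). Gokcesu and Gokcesu (2021) obtain near-logarithmic regret per switch in near-linear total time. Our rare-symbol experts use geometric restart schedules like those of Willems and Krom (1997) and György et al. (2012).

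**Adaptive and dynamic regret.** Zhang et al. (2018) trade the number of learners against interval regret, and this trade-off persists in recent work (Yang et al., 2026). Zhao et al. (2025) need only one projection per round but retain logarithmically many learners. Adding a correction that has small regret against zero follows Cutkosky (2019). Our treatment of constraints adapts Cutkosky and Orabona (2018).

**Betting and change detection.** Each exponent $h_j$ is a coarse version of the CUSUM statistic of Page (1954). Shin et al. (2024) develop change detection by mixtures of betting strategies. Averaging stopped copies of a capital to retain its maximum comes from Dawid et al. (2011).

## 8 Conclusion

For logarithmic loss on a fixed alphabet and for strongly convex losses, optimal adaptation to change costs only a constant factor in time and memory. For logarithmic loss, this holds with a leading coefficient arbitrarily close to the optimal one.

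## Appendix A: Analysis of the Ladder

### A.1 Proof for Lemma 2

**(a)** Initially, and right after each inspection of level $j$, we have $\|\omega_j\|\le R$ and $0\le\tau_j<1$. This follows by induction. Each quantity moves by at most $1$ in the $2^j$ rounds between inspections, an exit leaves $\|\omega_j\|\le1$, and a tick lowers $\tau_j$ by $1$.

**(b)** Consider an exit, or a tick that lowers $h_j$. By (2), the $j$-th term of $F$ at least halves. It therefore falls by at least its new value, which is at least $\beta_-Q^{h_j}$ for the new $h_j$. The lift adds at most
$$\beta_+\sum_{l\ge1}Q^{h_j-Dl}\le\beta_-Q^{h_j}.$$
A tick at $h_j=0$ lifts nothing and raises $F$ by at most $\beta_+$, while the second summand of $\Phi$ falls by $\beta_+$. Hence $\Phi$ does not increase.

Since $\sum_ji_j\le\sum_j\bar V/4^j\le2\bar V$, we have $\Phi_t\ge2\beta_+\bar V$. Also, $\Phi_0\le\beta_+(J+4\bar V)\le5\beta_+\bar V$.

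**(c)** Let $E$ be the number of exits of level $j$ in $(s,t]$. Each moves $c_j$ by at most $(R+2)2^j$, so part (a) gives
$$\|S_t-S_s\|\le(E+2)(R+2)2^j .$$
There are at most $(V_t-V_s)/4^j+2$ ticks in $(s,t]$. At time $t$, the exponent $h_j$ is at least $E$ minus the number of these ticks. Finally, $\Phi_t\ge\beta_-Q^{h_j}$. ∎

### A.2 Proof for Lemma 3

**Part I: Centers.** Put $\hat c_j=\lceil\sqrt d\rceil c_j/2^j\in\mathbb Z^d$. Store $\hat c_0$ in full, and store $\hat c_j-\lfloor\hat c_{j-1}/2\rfloor$ for $j\ge1$. By Lemma 2(a), $\|c_j-c_{j-1}\|\le2(R+1)2^j$. The stored difference thus has Euclidean norm $O(\sqrt d)$ and $\ell_1$ norm $O(d)$. In signed unary it fits a fixed slot of $O(d)$ bits. All slots together take $O(d)$ words.

**Part II: Counters and exponents.** Since $0\le\tau_j<2$, the counter $i_j$ is determined by its parity and $V$. We store only the parity.

The inequality $h_{j-1}\ge h_j-D$ holds initially, after each exit or tick of level $j$, and after each lift that raises $h_j$. Between these events, $h_j$ and $i_j$ are constant, and $4i_j-2<i_{j-1}<4i_j+8$. So level $j-1$ ticks fewer than ten times between them.

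The integers $h_{j-1}-h_j+D+10$ are therefore nonnegative, and they sum to at most $h_0+(D+10)J$. Store $h_0$, followed by these integers in unary. As $h_0=O(1+\log\Phi)$, this takes $O(1)$ words. Successive fields can be read or replaced in constant time each.

**Part III: The polynomial.** Store $F$ by its coefficients in $(S,V)$. For $d=1$ there are constantly many. For the quadratic kernel, the $S$-dependence lies in the span of $1$, the coordinates of $S$, and $\|S\|^2$, so there are $O(d)$. Each coefficient is an $O(1)$-word integer over a fixed $O(1)$-word denominator. Replacing one term of $F$ takes $O(d)$ time and is exact.

**Part IV: Time.** An exit or tick at level $j$, together with its lift, needs a constant number of passes over levels $0,\dots,j+1$. A pass holds only a constant number of decoded levels at once. If $2^\nu$ is the largest power of two dividing $t$, round $t$ costs $O((\nu+1)^2d)$. The average is $O(d)$, since $\sum_\nu(\nu+1)^22^{-\nu}<\infty$. A reset copies a precomputed initial state. ∎

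## Appendix B: Proof for Theorem 1

Write $L=\ln n$. We first derive the theorem from Lemma 1, which is proved in the subsections below. Small $n$ is absorbed into $C$.

The capital inequality gives $q_t(y_t)\ge\pi_t(y_t)W_t/W_{t-1}$. In an epoch of length $N$, EMBER therefore loses at most
$$\mathrm{OPT}(0,N)+\ln(2\Theta)-\ln W_N .$$
Suppose the comparator changes at times $0<s_1<\dots<s_{m'}<N$ of this epoch, and put $s_{m'+1}=N$. By telescoping, its loss is at least $\mathrm{OPT}(0,N)-\sum_{i=1}^{m'}Z(s_i,s_{i+1})$. By Lemma 1, the regret in the epoch is at most
$$\ln(2\Theta)-\ln W_N+\sum_{i=1}^{m'}\big[\ln W_{s_{i+1}}+(1+\varepsilon)L\big].$$

- If $m'\ge1$, the terms $\ln W_N$ cancel and all earlier values of $W$ are below $2\Theta$. The regret is at most $m'[\ln(2\Theta)+(1+\varepsilon)L]$.
- If $m'=0$, the regret is at most $0$ in a completed epoch, and at most $\ln(2\Theta)$ in the final one.

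Summing over epochs gives $\mathrm{Reg}_m\le(m+1)\ln(2\Theta)+(1+\varepsilon)mL$, as required. ∎

### B.1 Calm Strings

Fix a constant $A\ge1$. Call a string of length $t$ *calm* if $Z(s',t')\le AL$ for all $s'\le t'\le t$. We use the binary divergence in the form
$$\mathrm{kl}(q,p)=\int_p^q\frac{q-x}{x(1-x)}\,dx.\tag{4}$$

**Lemma 4.** *Let a calm binary string have frequency of ones $\bar p$, and put $\sigma^2=\bar p(1-\bar p)$. The number $a(U)$ of ones in any interval $U$ satisfies*
$$\big|a(U)-\bar p|U|\big|\le\sqrt{4AL\sigma^2|U|}+4AL\le\tfrac12\bar p|U|+6AL.$$

*Proof.* Assume $\sigma>0$, and let $U=(s',t']$ have frequency $q$. Consider the three intervals $(0,s']$, $U$ and $(t',t]$. Their divergences from $\bar p$, weighted by length, sum to $Z(s',t')+Z(t',t)$. Hence $|U|\,\mathrm{kl}(q,\bar p)\le2AL$. By (4),
$$\mathrm{kl}(q,\bar p)\ge\frac{(q-\bar p)^2}{2(\sigma^2+|q-\bar p|)}.$$
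Solving the quadratic gives the first inequality. The second follows from $\sigma^2\le\bar p$ and the AM–GM inequality. ∎

### B.2 A Binary Detector

Fix $\delta$ with $1/\delta\in\{4,5,\dots\}$, and put
$$\Lambda=\lceil L\rceil,\qquad J=\lceil\delta\log_2n\rceil,\qquad H=2^J\in[n^\delta,2n^\delta].$$
Throughout this subsection $n$ is large, and asymptotic notation depends only on $A$ and $\delta$.

**Lemma 5.** *For each starting time $b\ge0$ there is a capital $\hat C$ for binary KT, with $\hat C_b=1$, that uses $O(1)$ words and $O(1)$ amortized time. Let $b\le s\le t\le n$, with either $s=t$ or $s-b\le H(t-s)$. If the first $t$ bits are calm, then*
$$\ln\hat C_t\ge Z(s,t)-(8A+6)\delta L.$$

*Proof.* **Step I: Construction.**

*Sparse capitals.* Put $\alpha=1/\Lambda$, $M=\Lambda^7$ and $B=\lceil\sqrt\Lambda\rceil$. There are experts $l=0,\dots,14$. Expert $l$ restarts at time $b$, and right after each one whose rank among the ones following $b$ is divisible by $B^l$. After seeing $a$ ones among $r$ bits since its last restart, it predicts a one with probability $(a+\alpha)/(r+1+\alpha)$.

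Each expert has an account, initially empty. There is also a reserve, initially $1$. They evolve as follows.

- In every round, each account is multiplied by the ratio of the expert's probability of the observed bit to the KT probability.
- Experts that restart together pool their accounts, add $H^{-2}$ from the reserve unless it is exhausted, and split the pool equally.
- At the end of each round, the accounts are rounded down to multiples of $n^{-3}$.

The reserve plus the accounts is a capital $X$. Exchanging zeros and ones gives a second capital $X'$.

*A kernel.* Choose a power of two $Q$ with $\ln Q\ge6/\delta$. Put $R=\lceil(\ln Q+3)/\delta\rceil$, $\mu=\lfloor\ln Q\rfloor-1$, and
$$\varphi(\omega)=\sum_{i=0}^{N}\frac{(\delta\omega)^{2i}}{(2i)!},\qquad\psi(\tau)=(1-\tau/N)^{\mu N}.$$
We have $\cosh\delta\le2$, $\cosh(\delta R)>4Q$ and $e^\mu<Q/2$. So (2) holds for a sufficiently large constant $N$.

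Taylor polynomials of $\exp$ of even degree are positive, so $|\varphi'|\le\delta\varphi$. Also, $0\le\varphi''\le\delta^2\varphi$. Put $\gamma=\delta^2(1+2\delta)/(2\mu)$. For any centered random variable $\xi\in[-1,1]$, Taylor's theorem gives
$$\mathbb E\,\varphi(\omega+\xi/2^j)\le\varphi(\omega)\big(1+\mu\gamma\,\mathbb E\xi^2/4^j\big).$$
Moreover, $(\ln\psi)'\le-\mu$ on $[0,2]$. Suppose the path has centered increments $\xi$, and the clock advances predictably by at least $\gamma\,\mathbb E\xi^2$. By Lemma 2(b), $\Phi/\Phi_0$ is then a capital. We also record that
$$\frac{\ln Q}{R+2}\ge(1-\delta)\delta,\qquad\gamma\ln Q\le(1+4\delta)\frac{\delta^2}2.\tag{5}$$

*Dense capitals.* The KT predictions form a martingale under KT. The increment $p_r-p_{r-1}$ is bounded by $1/(r+1)$ and has conditional variance
$$v_r=p_{r-1}(1-p_{r-1})/(r+1)^2 .$$
Put $b_i=\max(b,1)\Lambda^i$. For all integers $0\le i<\Lambda$, $1/\delta\le g\le2/\delta$ and $0\le h\le1/\delta$, put
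$$\kappa=b_i\,(g\delta/2)\,H^{-h}\le b_i .$$
At time $b_i$, start a ladder with this kernel, $J$ levels and $\bar V=H^4$. Its path is $\kappa(p_r-p_{b_i})$. Its clock increment is $\gamma\kappa^2v_r$, rounded up to a multiple of $1/n$.

The associated capital equals $1$ until time $b_i$ and $\Phi/\Phi_0$ afterwards. It is set permanently to zero after time $b_{i+3}$, or when the clock would exceed $\bar V$. Only $O(1)$ ladders run at once.

*Combination.* Let $C$ be the average of $X$, $X'$ and the mean of all dense capitals. Put $K=\lceil A/\delta\rceil$. Let $\hat C$ be the average, over $l=0,\dots,K$, of $C$ stopped when it first reaches $H^l$. Then
$$\hat C_t\ge\frac{\min\{\max_{b\le r\le t}C_r,\ n^A\}}{(K+1)H},\qquad \hat C_t\ge\frac1{K+1}.\tag{6}$$
All computation halts once $C\ge H^K$. A capital grows by a factor of at most $2n$ per round, so all values remain polynomial in $n$. Lemma 3 now gives the stated cost.

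By (6), the lemma holds if $Z(s,t)=o(L)$. Otherwise it suffices to find $t'\le t$ with
$$\ln C_{t'}\ge Z(s,t)-(8A+4)\delta L-o(L).\tag{7}$$
We may thus assume $1\le s<t$. Let $\bar p=a_t/t$ and $\sigma^2=\bar p(1-\bar p)$. By symmetry we may assume $0<\bar p\le\frac12$, so that $\bar p\le2\sigma^2$.

**Step II: Truncation.** Put
$$t'=\min\big\{t,\ \lceil\max(Ls,\ L^2/\sigma^2)\rceil\big\},\qquad\ell=t'-s .$$
We still have $s-b\le H\ell$, because $t'<t$ implies $\ell\ge s$. We claim that
$$Z(s,t)\le Z(s,t')+O(\sqrt L).\tag{8}$$

Assume $t'<t$. Put $\nu=t'\sigma^2\ge L^2$, $\hat p=a_s/s$, $\bar p'=a_{t'}/t'$ and $x=a_s-s\bar p$. Since $Ls\sigma^2\le\nu$, Lemma 4 gives
$$|x|=O(\sqrt\nu),\qquad|\bar p'-\bar p|=O(\sqrt{L\nu}/t')=o(\sigma^2).$$

The statistic $Z(s,t)$ equals $s\,\mathrm{kl}(\hat p,\bar p)$ plus the corresponding divergence term for $(s,t]$. Bounding divergence by $\chi^2$, the latter is at most $x^2/((t-s)\sigma^2)=O(1)$. For the former, $\ln z\le z-1$ gives
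$$s\,\mathrm{kl}(\hat p,\bar p)-s\,\mathrm{kl}(\hat p,\bar p')\le\frac{(\bar p'-\bar p)\,x}{\sigma^2}=O(\sqrt L).$$
Since $s\,\mathrm{kl}(\hat p,\bar p')\le Z(s,t')$, this proves (8).

In the remaining steps, $\hat q$ denotes the frequency of ones in $(s,t']$.

**Step III: The sparse case, $\ell\sigma^2\le L^6$.** By Lemma 4, there are at most $M$ ones in $(s,t']$ and fewer than $H^2$ in $(b,s]$. Let $s_0$ be the time of the last one in $(b,s]$, or $b$ if there is none. At time $s_0$, expert $0$ receives at least $H^{-2}/15$.

Follow this money through expert $0$ until its next restart. From then on, whenever the current expert restarts, follow the share of the highest-numbered expert that restarts with it. This cuts $(s_0,t']$ into pieces. After the first piece, at most $B$ pieces use each expert $l<14$. At most two use expert $14$, since $B^{14}\ge M$. So there are $O(\sqrt L)$ pieces, and each split costs a factor of at most $15$.

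Consider a piece, or a prefix of one, with $r$ bits and $a\le M$ ones. The expert assigns it probability
$$\frac{(r-a)!\,\prod_{i=0}^{a-1}(i+\alpha)}{\prod_{i=1}^r(i+\alpha)}\ge\frac{\alpha}{e^2M}\binom ra^{-1}.\tag{9}$$
The conditional KT law is exchangeable, so it assigns probability at most $\binom ra^{-1}$. Without rounding, the followed money therefore stays above $H^{-2}n^{-o(1)}\ge1/n$. Each rounding removes at most an $n^{-2}$ fraction of this unrounded amount. Rounding thus costs a factor of at most $2$ in total.

On every piece after the first, $\binom ra^{-1}\ge\hat q^{\,a}(1-\hat q)^{r-a}$. If the first piece ends in a one, its binomial coefficient is at most $t'-b\le(H+1)\ell$, while the $\hat q$-likelihood of its part after $s$ is at most $\hat q\le M/\ell$. Otherwise its binomial coefficient is $1$.

Multiply (9) over the pieces, and drop the nonnegative KT loss on $(s_0,s]$. This gives
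$$\ln X_{t'}\ge\big[\text{KT loss on }(s,t']\big]-\mathrm{OPT}(s,t')-3\ln H-O(\sqrt L\ln L).$$
The first two terms equal $Z(s,t')+\rho_{t'}-\rho_s$, which is at least $Z(s,t')-O(1)$ by (1). Together with (8), this gives (7).

**Step IV: The dense case, $\ell\sigma^2>L^6$.** The definition of $t'$ now forces $t'\le2Ls$, so $s\sigma^2\ge L^5/2$. By Lemma 4, $\hat q$ lies within $O(\sigma^2/L)$ of $\bar p$. So do $a_r/r$ and $p_r$ for all $s/\Lambda\le r\le t'$. In this range, $x(1-x)=(1+O(1/L))\sigma^2$. With $\hat p=a_s/s$, formula (4) yields
$$Z(s,t')=(1+O(1/L))\,\frac{s\ell}{t'}\,\frac{(\hat q-\hat p)^2}{2\sigma^2}.$$
We also have
$$\Sigma:=\sum_{r=s+1}^{t'}v_r=(1+O(1/L))\frac{\sigma^2\ell}{st'},\qquad p_{t'}-p_s=\frac{\ell(\hat q-p_s)}{t'+1}.$$
Put $\zeta=|p_{t'}-p_s|/\sqrt\Sigma$. Since $|p_s-\hat p|\le1/s$,
$$\zeta=(1+O(1/L))\sqrt{2Z(s,t')}+O\big(1/(\sigma\sqrt s)\big).$$
Calmness then gives
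$$\zeta^2=2Z(s,t')+O(1)\le2AL+O(1).\tag{10}$$
If $\zeta<1$, then $Z(s,t)=o(L)$ by (8) and we are done. Assume $\zeta\ge1$.

*Choosing a ladder.* Take $i$ with $b_i\le s<b_{i+1}$, so that $t'\le b_{i+3}$. Put $\theta=\zeta/\sqrt\Sigma$. Then $1\le\theta=O(s/L^2)$, and hence $\theta/\delta\in[1,b_i]$. The values $\kappa2^{-j}$ cover this range with relative spacing at most $\delta$. So some $\kappa$ and $j<J$ satisfy
$$(1-\delta)\theta\le\delta\kappa2^{-j}\le\theta .$$

*Its clock does not run out.* We have
$$\sum_{r=b_i+1}^{t'}v_r\le\frac{2\sigma^2(H+1)\ell}{b_i^2}=O(HL^3\Sigma),\qquad\kappa^2\Sigma\le\frac{H^2\zeta^2}{\delta^2}=O(H^2L).$$
The clock at time $t'$ is therefore $O(H^3L^4)$, which is below $H^4$.

*Its capital is large.* Rounding adds at most $1$ to the clock. By Lemma 2(c) and (5), the value of this ladder at time $t'$ satisfies
$$\ln\Phi\ge(1-\delta)^2\zeta^2-(1+4\delta)\frac{\zeta^2}2-O(1)\ge\frac{\zeta^2}2-4\delta\zeta^2-O(1).$$
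Its initial value is $O(H^4)$, and its weight in $C$ is $\Omega(1/L)$. Combining this with (8) and (10) gives (7). ∎

### B.3 Proof for Lemma 1

Take $A=k+3$, and choose $\delta$ with $(k-1)(8A+6)\delta\le\varepsilon/2$. Put $H_0=2^{\lfloor J/2\rfloor}$. Let $K_0=O(1)$ be the least integer with $H_0^{K_0}\ge n$.

**Step I: Construction.** The *windows* are the intervals $(b,b+2w]$ with
$$w\in\{H_0,H_0^2,\dots,H_0^{K_0}\},\qquad b\in\{0,w,\dots,(n-1)w\}.$$
When a window opens, start the detector of Lemma 5 at every node. The window's value is $1$ before it opens, the product of its $k-1$ detectors while it is open, and $0$ after it closes.

This value is a capital. Indeed, a symbol is revealed one node at a time, and each revealed bit updates only that node's factor.

Let $W$ be $1$ plus the average of the $nK_0$ window values. Only $O(1)$ windows are open at once, and the others need only be counted. Each detector computes its two possible successors once, and keeps them until its node is next visited. This gives the stated cost.

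**Step II: Calmness.** We prove the inequality of the lemma by induction on $t$. For $t'<t$, the induction hypothesis gives $Z(s',t')\le\ln(2\Theta)+2L$. Appending a symbol raises $\mathrm{OPT}$ by an amount in $[0,1+L]$, so it raises $Z$ by at most $1+L$. The first $t$ symbols are therefore calm.

By the chain rule and the nonnegativity of $Z$, the string at each node is also calm. So is each indicator string $\mathbf 1\{y_r\ge f\}$.

**Step III: Detection.** The case $s=t$ is trivial. For $s<t$, take the smallest window parameter $w\ge t-s$, and put $b=w\lfloor s/w\rfloor$. This window contains $(s,t]$, and $s-b\le H_0(t-s)$.

Let $b_f,s_f,t_f$ count the visits to node $f$ up to times $b,s,t$. Apply Lemma 4 to the indicator string on $(b,s]$ and on $(s,t]$. This gives
$$s_f-b_f\le3H_0(t_f-s_f+6AL)+6AL .$$
If $t_f>s_f$, the right side is at most $H(t_f-s_f)$ for large $n$. So Lemma 5 applies at every node. Summing over the nodes,
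$$Z(s,t)\le\ln(nK_0W_t)+(k-1)(8A+6)\delta L\le\ln W_t+(1+\varepsilon)L .\qquad∎$$

## Appendix C: Proof for Theorem 2

Rescale so that $G=\lambda=1$. Strong convexity then bounds the diameter of $\mathcal X$ by $2$. Put $L=\ln(3T)$ and $\eta=1/T$. We first use exact arithmetic.

**Step I: Reduction to squared loss.** Given an unconstrained prediction $y$, play its projection $x$ onto $\mathcal X$ and receive the subgradient $g$. Define
$$v=\frac{y-x}{\max(\|y-x\|,\eta)},\qquad Y=x-g-v .$$
Then $\|Y\|\le4$. For every $u\in\mathcal X$, the projection property gives $\langle v,y-u\rangle\ge\|y-x\|-\eta$. Hence
$$\begin{aligned}\tfrac12\|y-Y\|^2-\tfrac12\|u-Y\|^2&=\tfrac12\|y-x+g\|^2-\tfrac12\|u-x+g\|^2+\langle v,y-u\rangle\\&\ge\langle g,x-u\rangle-\tfrac12\|x-u\|^2-\eta\\&\ge f_t(x)-f_t(u)-\eta .\end{aligned}$$
After another constant rescaling, it suffices to predict arbitrary labels with $\|Y_t\|\le1/8$ under squared loss.

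**Step II: The algorithm.** Within an epoch, let $\bar Y_t$ be the mean of the first $t$ labels, with $\bar Y_0=0$. Put $\xi_t=Y_t-\bar Y_{t-1}$, so that $\|\xi_t\|\le1/4$.

Run a ladder on $S_t=\sum_{r\le t}\xi_r$ and $V_t=t$, with $\bar V=T$ and $J=\lceil\log_2T\rceil$. Use the kernel
$$\varphi(\omega)=1+\|\omega\|^2,\qquad\psi(\tau)=3-\tau,\qquad Q=R=4,$$
which satisfies (2). In round $t$, predict $\bar Y_{t-1}+z_t$, where
$$z_t=\frac{\nabla}{2\Phi_{t-1}},\qquad\nabla=\nabla_SF(S_{t-1},t).$$
End the epoch as soon as $\Phi_t\ge3T\Phi_0$.

**Step III: Gain over the anchor.** Before round $t$, put $A_j=Q^{h_j}\varphi(\omega_j)$ and $\psi_j=\psi(\tau_j)-4^{-j}\in[1,3]$. Expand the polynomial $F$, and use $\psi_j\|\xi_t\|^2\le\frac14$ and Lemma 2(b). This gives
$$\Phi_t\le\Phi_{t-1}+\langle\nabla,\xi_t\rangle-\tfrac34\sum_jA_j4^{-j}.$$
Since $2\|\omega\|\le\varphi(\omega)$, we have $\|\nabla\|\le\sum_jA_j\psi_j2^{-j}$. In particular, $\|z_t\|\le\frac12$. By Cauchy–Schwarz, $\|\nabla\|^2\le3\Phi_{t-1}\sum_jA_j4^{-j}$. Therefore
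$$\Phi_t/\Phi_{t-1}\le1+2\langle z_t,\xi_t\rangle-\|z_t\|^2=1+\|\xi_t\|^2-\|\xi_t-z_t\|^2 .$$
On any interval $(s,t]$ of the epoch, the anchor's loss minus the algorithm's loss is thus at least $\ln(\Phi_t/\Phi_s)$. This gain is at least $L$ on a completed epoch, and at least $-\ln(9T)$ on any part of an epoch.

The same inequality gives $\Phi_t\le6T\Phi_0=O(T^2)$ throughout. Lemma 2(c) then implies, for every interval $U$ of the epoch,
$$\Big\|\sum_{t\in U}\xi_t\Big\|=O\big(\sqrt{L|U|}\big).\tag{11}$$
To see this, take $j=\lfloor\log_4(|U|/L)\rfloor$ if $|U|\ge L$, and use the triangle inequality otherwise.

**Step IV: The anchor against the epoch mean.** Let $\bar Y$ be the mean over the whole epoch, and put $e_t=Y_t-\bar Y$. We have $\bar Y-\bar Y_{t-1}=\sum_{r\ge t}\xi_r/r$. Summation by parts on the blocks $[2^it,2^{i+1}t)$, together with (11), gives
$$\|\bar Y-\bar Y_{t-1}\|=O\big(\sqrt{L/t}\big).$$
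Since $\sum_{t\in U}t^{-1/2}\le2\sqrt{|U|}$, there is $B=O(L)$ such that, for every interval $U$ of the epoch,
$$\Big\|\sum_{t\in U}e_t\Big\|\le\sqrt{B|U|}.\tag{12}$$
The running-variance identity reads
$$\sum_{r\le t}\big(\|\xi_r\|^2-\|e_r\|^2\big)=\sum_{r\le t}\frac{\|\xi_r\|^2}r-t\|\bar Y_t-\bar Y\|^2 .$$
So the anchor's regret against $\bar Y$ is at most $L$ on the whole epoch, and $O(L)$ on any subinterval. By Step III, the algorithm's regret against $\bar Y$ is at most $0$ on a completed epoch, and $O(L)$ on any part of an epoch.

**Step V: The epoch mean against the comparator.** Put $\theta_t=u_t-\bar Y$. On an interval $U$ of the epoch, the regret of $\bar Y$ against $(u_t)$ is
$$E(U)=\sum_{t\in U}\big(2\langle e_t,\theta_t\rangle-\|\theta_t\|^2\big).$$
Write $\theta_t$ as its average over $U$ plus a deviation. Complete the square in the average, and bound the deviation term by summation by parts and (12). This gives
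$$E(U)\le\frac1{|U|}\Big\|\sum_{t\in U}e_t\Big\|^2+4\sqrt{B|U|}\,P_U.\tag{13}$$
The first term is at most $B$, and it vanishes when $U$ is the whole epoch. Put $\chi=(|U|P_U^2/B)^{1/3}$.

- If $\chi\le1$, the second term of (13) is $4B\chi^{3/2}\le4B\chi$.
- If $1<\chi\le|U|$, split $U$ into $\lceil\chi\rceil$ blocks of length at most $2|U|/\chi$. Applying (13) to each gives $E(U)\le8B\chi$.
- If $\chi>|U|$, then $E(U)\le\sum_{t\in U}\|e_t\|^2\le B\chi$.

The algorithm's regret is therefore at most $8B^{2/3}|U|^{1/3}P_U^{2/3}$ on a completed epoch. On any other part of an epoch it is at most $O(L)$ more.

An interval $I$ consists of completed epochs and at most two other parts. By Hölder's inequality, $\sum_U|U|^{1/3}P_U^{2/3}\le|I|^{1/3}P_I^{2/3}$. Undoing the rescaling gives the regret bound.

**Step VI: Finite precision.** Request subgradients and feasible projections to accuracy $\eta^2$. The vector $v$ is $O(1/\eta)$-Lipschitz in $y-x$, so each label can be computed on a fixed grid to accuracy $O(\eta)$. Choose the rescaling in Step I so that the computed labels have norm at most $1/8$. Round each residual toward zero, to accuracy $\eta$, before passing it to the ladder.

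Predictions, labels and comparators are bounded. So these errors change each per-round loss inequality by $O(\eta)$, and each sum in (11) by at most $1$. The regret bound is unaffected. All stored numbers have $O(\log(dT))$ bits, and Lemma 3 gives the time and memory. ∎

## Appendix D: Proof for Proposition 1

Draw $p$ uniformly from $[0,1]$, and draw the bits independently from $\mathrm{Bernoulli}(p)$. In round $t$, the prediction $q_t(1)$ lies in a fixed set of at most $2^B$ values. Hence $\Pr(|p-q_t(1)|\le x)\le2^{B+1}x$, and integrating gives
$$\mathbb E\,(p-q_t(1))^2\ge\frac1{12\cdot4^B}.$$
By Pinsker's inequality, the expected excess loss over the fixed prediction $p$ is at least $1/(6\cdot4^B)$ per round. Summing over the $n$ rounds proves the claim. ∎
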